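# Formation After a Communication Blackout: Transmit Power Meets Swarm Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wireless formation of second-order agents with bounded process noises, position uncertainty grows quadratically while no message arrives. Covering the uncertainty left by a blackout of $S$ transmission periods takes a radio range of order $S^2$. We determine how far this range can be reduced by deterministic protocols whose only feedback is the relative states and payloads of decoded packets. Consider $N\ge2$ agents in dimension $n\ge2$, with unconstrained inputs and packets lasting at least two sampling periods. Above a constant floor, the least normalized range that guarantees a bounded formation is

$$\max\Big\{1,\ S^{2-\frac1n}N^{-\frac{2n-2}{n(2n-1)}},\ (S^{3n}/N)^{\frac{2}{4n+1}}\Big\}$$

up to a factor $O(\ln^5N)$. In particular, at any fixed power above that floor, $S^{3n}$ agents are necessary and sufficient up to logarithmic factors. The lower bound comes from a multiscale noise sequence that prevents every pair of agents from ever exchanging a packet. The upper bound comes from a protocol in which teams search and merge. With bounded inputs, equal initial velocities and fixed $N$, the order $S^2$ cannot be reduced.

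## I. Introduction

### A. Motivation and Related Work

Chen, Cong, Zhou, Cheng and Wang [1] connected formation control to channel capacity through the *guaranteed communication region*, the set of receiver locations that a transmitter reaches whatever its process noise does. Its radius is the radio range minus a position uncertainty that grows quadratically in time. At fixed power, the region therefore vanishes if the agents go too long without fresh information. The design in [1] raises the power until the range covers the uncertainty, and a jamming experiment there compares this rule with fixed power.

Suppose now that jamming blocks every packet for $S$ transmission periods. The covering rule then calls for a range of order $S^2$, and hence a power of order $S^{2\psi}$, where $\psi$ is the path loss exponent. However, an empty guaranteed region only means that no single attempt to communicate is certain to succeed. Agents can move and try again, and a large swarm makes many attempts at once. We ask how much power this can save in the worst case.

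Earlier work on lost links falls into two groups:

- **Preserving or restoring connectivity.** Controllers that keep links intact are known for second-order agents [2] and under bounded additional inputs [3]. Broken links can be restored by centralized motion planning from known positions [4], or by a search guided by probabilistic beliefs [5].
- **Rendezvous and guaranteed search.** Deterministic rendezvous is surveyed in [6]. Closest to our question, Tychonievich and Cohoon [7] bound the position and timing uncertainty under which agents can be guaranteed to meet. Sweeps that catch every evader of bounded speed are studied in [8], [9]. Stauffer [10] proves a density threshold for a single target to evade Brownian sensors forever.

To our knowledge, none of these works determines the joint trade-off between range, blackout length and number of agents. The difficulty is that every agent is both a searcher and a target. The same adversary displaces all of them, and one encounter may create a team that then finds everyone else.

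### B. Our Contributions

We use the dynamics and link model of [1], with $n\ge2$ and packets lasting at least two sampling periods. Protocols are deterministic and, like the controller of [1], use relative states only.

- We prove a lower bound for all such protocols (Theorem 1). If $N$ is smaller than an explicit threshold $\Phi$ by a polylogarithmic factor, some admissible noise prevents all communication forever.
- We show that $O(\Phi)$ agents suffice when the inputs are unconstrained, as in [1], and the normalized range exceeds a constant (Theorem 2). Together, the two bounds determine the least power for all $S$ and $N$ up to a power of $\ln N$ (Corollary 1). For fixed $N$, it is $\Theta(S^{(2-1/n)\psi})$.
- We show that large inputs are needed for this saving. With bounded inputs, equal initial velocities and fixed $N$, every such protocol needs power $\Omega(S^{2\psi})$ (Proposition 1).

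Several tools are borrowed. Applying the local lemma scale by scale goes back to Leighton, Maggs and Rao [11], and we use its conditional form from [12]. The protocol uses barrier sweeping [8], [9], merging by random roles [13], and the baby-step giant-step decomposition [14].

### C. Article Organization

Section II sets up the model and two problems. Section III gives the lower bounds. Section IV gives the protocol and the resulting power law. Section V concludes, and the longer proofs are in the appendices.

### D. Notation

For a vector, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the maximum norm. For a finite set, $|\cdot|$ is its size. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n$ and on the noise ratio $r_{w_p}/(hr_{w_v})$. We write $x\asymp y$ if $cy\le x\le Cy$. Auxiliary symbols in each appendix are local to it.

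## II. System Model and Problem Description

### A. System Model

There are $N\ge2$ point agents in $\mathbb R^n$, $n\ge2$, with states $x_{i,k}=(p_{i,k},v_{i,k})$ and dynamics

$$p_{i,k+1}=p_{i,k}+hv_{i,k}+\tfrac{h^2}{2}u_{i,k}+w^p_{i,k},\qquad v_{i,k+1}=v_{i,k}+hu_{i,k}+w^v_{i,k}.\tag{1}$$

A noise sequence is *admissible* if $\|w^p_{i,k}\|\le r_{w_p}$ and $\|w^v_{i,k}\|\le r_{w_v}$, where $r_{w_v}>0$. The agents share a clock and coordinate axes, and they know all initial states.

Each agent has its own band of width $B_w$. A packet lasts $T=\tau h$, where $\tau\ge2$ is an integer, and the data rate $\mu$ is fixed. At peak power $P$, the channel capacity exceeds $\mu$ at distances below

$$R=d_0\left(\frac{g_{d_0}P}{(2^{\mu/B_w}-1)W}\right)^{1/\psi},\tag{2}$$

where $W$ is the noise power and $g_{d_0}$ is the gain at the reference distance $d_0$ [1].

*Slot* $m$ consists of the steps $m\tau,\dots,(m+1)\tau-1$. A packet sent by $j$ at peak power in slot $m$ is decoded by $i$ at the end of that slot if and only if

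$$\|p_{i,m\tau+l}-p_{j,m\tau+l}\|<R,\qquad l=0,\dots,\tau-1.\tag{3}$$

An undecoded packet conveys nothing. As in [1], round-off is neglected.

**Definition 1 (Blackout).** In a blackout of length $S\ge1$, no packet is decoded in slots $0,\dots,S-1$. Rule (3) applies from slot $S$ on.

**Definition 2 (Relative Protocol).** A packet from $j$ decoded by $i$ in slot $m$ reveals its sender, its payload, and $x_{j,m\tau}-x_{i,m\tau}$. In a relative protocol, each agent's inputs and payloads are deterministic functions of its index, the time, the initial states, and what its decoded packets have revealed. Transmit powers may follow any rule bounded by $P$. The protocol may depend on $N$, $S$ and all model parameters.

**Remark 1.** The controller of [1] is relative, because its inputs are linear in the differences $x_{j,m\tau}-x_{i,m\tau}$. Some such restriction is needed for communication to matter. With feedback from its absolute state, each agent could track an agreed trajectory with bounded error and never transmit.

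### B. Problem Description

Let $\Delta_1,\dots,\Delta_N\in\mathbb R^n$ be the desired pattern.

**Definition 3 (Survival).** A protocol *survives* a blackout if it achieves bounded formation stability in the sense of [1]. That is, there are finite $\delta_p,\delta_v$ such that, for all $i,j$ and all admissible noises,

$$\limsup_{k\to\infty}\|p_{i,k}-p_{j,k}-\Delta_i+\Delta_j\|\le\delta_p,\qquad\limsup_{k\to\infty}\|v_{i,k}-v_{j,k}\|\le\delta_v.$$

Put $a=r_{w_v}/h$. We measure time in slots and length in units of $aT^2$, so the normalized range is

$$r=R/(aT^2).$$

After $\sigma=S\tau$ silent steps, each position has an uncertainty radius of $\sigma r_{w_p}+\frac12\sigma(\sigma-1)hr_{w_v}$ [1]. A range covering two such radii satisfies $r\ge S^2/2$, whatever $N$ is. This is our benchmark.

**Problem 1 (Fundamental Limit).** For which $(S,r,N)$ does every relative protocol fail?

**Problem 2 (Integrated Design).** Can motion and communication be designed to survive in essentially all remaining cases?

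## III. Analysis of Fundamental Limits of Transmit Power

### A. The Threshold

Both problems are governed by

$$\Phi=\Phi(S,r)=\max\left\{\Big(\frac{S^{2n-1}}{r^n}\Big)^{\frac{2n-1}{2n-2}},\ \frac{S^{3n}}{r^{2n+1/2}}\right\}.\tag{4}$$

The ratio of the second term to the first is $(S/r)^{n-1/(2n-2)}$, so the second dominates exactly when $S\ge r$. Set

$$V=\min\{S,r\},\qquad s_*=(r^n/V)^{1/(2n-2)}.$$

Checking the two cases gives

$$\Phi=\Big(\frac S{s_*}\Big)^{2n-1}\Big(\frac SV\Big)^{n+1}=\frac{S^{3n}}{s_*r^nV^n}.\tag{5}$$

If $r\ge1$ and $\Phi\ge1$, it follows that

$$\sqrt r\le s_*\le V,\qquad (S/s_*)^{2n-1}\le\Phi\le(S/s_*)^{3n}.\tag{6}$$

**Remark 2.** Formula (5) has the following interpretation. The blackout spreads positions over a scale $S^2$ and velocities over a scale $S$. Decoding requires both to match within order $r$, so a given pair communicates in a given slot for at most about a fraction $q=r^nV^n/S^{3n}$ of the possible states. The proofs show that the noise needs about $s_*$ slots to steer around a well-designed search pattern. The threshold $Nqs_*=1$ is where encounters arrive as fast as they can be avoided.

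### B. Analysis of Silent Motion

A *drift* is a $C^2$ function $y:[0,\infty)\to\mathbb R^n$ that vanishes on $[0,1]$ and satisfies $\|\ddot y\|\le1$.

Fix a relative protocol. An agent that has decoded nothing applies a predetermined sequence, which we call its *silent inputs*. Let $d_i(t)$, $t\in\{0,1/\tau,2/\tau,\dots\}$, be its normalized position under these inputs and zero noise.

**Lemma 1 (Silent Motion).** There are vectors $\alpha_{ij}(m),\beta_{ij}(m)$, determined by the $d_i$, with the following property. For any drifts $y_1,\dots,y_N$, some admissible noise produces the positions $d_i+y_i$ under the silent inputs. If these positions satisfy (3) for $i,j$ in slot $m$, then

$$\|y_i(m)-y_j(m)-\alpha_{ij}(m)\|\le r,\qquad\|\dot y_i(m)-\dot y_j(m)-\beta_{ij}(m)\|\le5r.\tag{7}$$

*Proof.* Take $w^p=0$ and

$$w^v_{i,k}=\frac{aT^2}{h}\Big[y_i\big(\tfrac{k+2}\tau\big)-2y_i\big(\tfrac{k+1}\tau\big)+y_i\big(\tfrac k\tau\big)\Big].$$

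Its norm is at most $aT^2/(h\tau^2)=r_{w_v}$, and (1) gives the stated positions.

Put $\vartheta=(\tau-1)/\tau\in[\frac12,1)$ and $d=d_j-d_i$. Define $\alpha_{ij}(m)=d(m)$ and $\beta_{ij}(m)=(d(m+\vartheta)-d(m))/\vartheta$. The first inequality is (3) with $l=0$. Using also $l=\tau-1$ and Taylor's formula, the second norm is at most $2r/\vartheta+\vartheta$. This is at most $5r$ in the range $r\ge1$, which we assume for (7). ∎

### C. Fundamental Limits

**Theorem 1 (Fundamental Limit).** There is $c>0$, depending only on $n$, such that the following holds. If $r\ge1$ and

$$2\le N\le\frac{c\,\Phi}{\ln^{4n+5}(2+\Phi)},\tag{8}$$

then every relative protocol has an admissible noise sequence under which no packet is ever decoded and $\limsup_k\|p_{1,k}-p_{2,k}\|=\infty$. In particular, no relative protocol survives.

*Proof.* See Appendix A. ∎

**Remark 3.** Giving one agent a random drift and taking a union bound over slots works only while $NqS$ is small. At fixed $r$, that argument stops at $N\asymp S^{3n-1}$. Theorem 1 reaches almost $S^{3n}$, where an agent may have many encounters to avoid.

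For bounded inputs, a union bound is enough to recover the order of the benchmark.

**Proposition 1 (Bounded Inputs).** Suppose that $S\ge2$, the initial velocities are equal, and $\|u_{i,k}\|\le U$ for all $i,k$. If a relative protocol survives, then

$$r\ge c\,S^2\big(N(1+U/a)\big)^{-1/(n-1)}.$$

*Proof.* See Appendix B. ∎

## IV. Integrated Design of Search and Communication

In this section the inputs are unconstrained, packets are sent at peak power, and $r\ge r_0$ for a sufficiently large constant $r_0$.

### A. Team Motion Design

System (1) is controllable in two steps. Since $\tau\ge2$, an agent can add any prescribed vector to its state within one slot. An agent *coasts* when its input is zero.

The *home* $z_i$ of agent $i$ is the response of (1) to that agent's noise, with zero initial state and zero input. In slot 0, every agent cancels the effect of its known initial state. It is then at its home, although it does not know where that is.

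A *team* is a set of agents with a leader, and its home is the leader's home. Initially every agent is its own team. Teams act in *rounds* of six slots. In each round a team is a *host*, a *guest*, or neither, and some members are assigned position–velocity *offsets*.

1. All agents coast and broadcast their leader's index. Each learns its team's roster and its own state relative to the leader.
2. Each member moves to its offset from the team's home. Members without an offset move to the home.
3. All agents coast. Host members with offsets broadcast their leader's index and their offset, while guest members listen.
4. All members return to the team's home.
5. All agents coast. A guest member that heard a host reports that host's leader and the estimated difference between the two homes.
6. If a guest team has any reports, its members follow the one from the member of least index. They move to the reported home and adopt its leader. We say that the guest is *absorbed*.

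Round $k$ is timed so that its third slot starts at time $6k$. Play begins with round $S$, which is after the blackout. Let $A(p,v)=(p+v,v)$.

**Lemma 2 (Team Rounds).** A relative protocol can play such rounds indefinitely. Take one round as the time unit and rescale length by a suitable constant. Then there is $\hat r\asymp r$ such that:

(i) $z_i(0)=0$ and $|z_i(k+1)-Az_i(k)|\le1$;

(ii) if a guest led by $i$ and a host led by $i'$ use offsets $o,o'$ in round $k$ with $|z_i(k)+o-z_{i'}(k)-o'|\le\hat r$, then the guest is absorbed in that round.

*Proof.* The normalized noise accumulated in a slot is at most $C$. This gives (i) after rescaling. It also shows that two coasting agents whose states differ by at most $cr$ at the start of a slot decode each other.

Suppose that a round starts with each leader at its home and each member within a constant $c_1$ of that home. For large $r_0$, step 1 succeeds. For the rest of the round, each member knows its state relative to the home up to the noise of two agents over six slots. This error is at most a constant that does not depend on $c_1$.

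The offsets are therefore attained up to a constant, and the reports in step 5 reach the whole team. This proves (ii). A report is computed from one exact relative state and two offsets, so its error is also at most a constant independent of $c_1$. Hence the round ends with all members within a fixed constant of their possibly new homes, and we take this constant as $c_1$. A leader that is not absorbed returns exactly to its home, since it knows its own inputs. ∎

### B. Scan Design

One searcher can cover a region much wider than its range if the target is slow enough.

**Lemma 3 (Scan).** Let $g\ge1$ be an integer, $\rho=g\hat r$ and $D=(9g)^n$. Suppose that

$$2D\le\hat V,\qquad27\hat V(9g)^{n-1}\le\hat r.\tag{9}$$

There are points $\pi_0,\dots,\pi_{D-1}\in\mathbb R^n$ with the following property. If $z(k)=(y(k),v(k))$ satisfies $|y(0)|\le\rho$, $|v(0)|\le\hat V$ and $|z(k+1)-Az(k)|\le2$, then $|z(k)-(\pi_k,0)|\le\hat r$ for some $k<D$.

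*Proof.* For $k\le D$ we have $|v(k)|\le2\hat V\le\hat r$. Thus $y$ moves by at most $3\hat V$ per round, and (9) keeps it in $[-2\rho,2\rho]^n$.

List the grid of mesh $\hat r/2$ in this cube by increasing first coordinate, and pad the list to length $D$. Call the grid points with a common first coordinate a *wall*. A wall has at most $(9g)^{n-1}$ points, so $y$ moves by at most $\hat r/9$ while it is visited.

At the start of each wall, subtract the wall's first coordinate from that of $y$. This difference is nonnegative for the first wall, is nonpositive for the last, and changes by at most $\hat r$ between walls. For some wall it therefore has absolute value at most $\hat r/2$. A point of that wall is within $\hat r/2$ of $y$ when the wall starts, and within $\hat r$ when it is visited. ∎

A *scan* consists of $D$ rounds with fixed roles. Each participating member has a *base offset* $o$. In round $k$ of the scan, a guest member uses $A^ko$ and a host member uses $A^ko+(\pi_k,0)$.

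By Lemmas 2 and 3, a guest led by $i$ is absorbed during the scan if, for some host led by $i'$ and some base offsets $o,o'$ of the two teams, the scan starts with

$$z_i+o-z_{i'}-o'\in[-\rho,\rho]^n\times[-\hat V,\hat V]^n.\tag{10}$$

### C. Integrated Design

The protocol runs in stages. In stage $j$, teams with at least $2^j$ members scan according to a fixed table. When both teams spread out, $2^j$ members on each side test $4^j$ relative offsets. This gain makes the numbers of agents left behind in successive stages summable. One large team eventually remains, and it collects everyone else.

**Theorem 2 (Integrated Design).** There are constants $r_0,C$ such that, if $r\ge r_0$ and $N\ge\max\{2,C\Phi\}$, some relative protocol with unconstrained inputs survives a blackout of length $S$. Each payload holds at most one index and one vector in $\mathbb R^{2n}$. For every admissible noise, all agents form one team by slot $CS$. From then on, once every six slots, they form the desired pattern with position errors at most $CaT^2$ in physical units.

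*Proof.* See Appendix C. ∎

Let $r^*(S,N)$ be the infimum of the ranges $r\ge r_0$ at which some relative protocol survives.

**Corollary 1 (Least Range and Power).** With unconstrained inputs, for all $S\ge1$ and $N\ge2$,

$$\frac{cF}{\ln^5N}\le r^*(S,N)\le CF,\qquad F=\max\Big\{1,\ S^{2-\frac1n}N^{-\frac{2n-2}{n(2n-1)}},\ (S^{3n}/N)^{\frac2{4n+1}}\Big\}.$$

The corresponding peak power is $(2^{\mu/B_w}-1)(W/g_{d_0})(aT^2r^*/d_0)^\psi$.

*Proof.* By (4), $F$ is the least $r\ge1$ with $\Phi(S,r)\le N$. Theorem 2 therefore applies at $r=CF$. By Theorem 1, survival implies $\Phi\le CN\ln^{4n+5}N$. Both exponents of $N$ in $F$ have absolute value below $5/(4n+5)$, which gives the lower bound. The power follows from (2). ∎

### D. Example

Table I evaluates Corollary 1 in the plane with $\psi=2$. The power falls like $N^{-2/3}$ until $N\asymp S^{3/2}$, and like $N^{-4/9}$ afterwards. The change occurs at $r\asymp S$, where agents can become too fast to remain in range for a whole packet.

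**Table I.** Order of the least peak power for $n=\psi=2$, up to powers of $\ln N$.

| Number of agents | Fixed | $S^{3/2}$ | $S^3$ | $S^6$ |
|---|---|---|---|---|
| Covering the uncertainty | $S^4$ | $S^4$ | $S^4$ | $S^4$ |
| Best relative protocol, unconstrained inputs | $S^3$ | $S^2$ | $S^{4/3}$ | $1$ |

## V. Conclusion

For deterministic relative protocols with unconstrained inputs, we have determined the power needed to survive a blackout up to a polylogarithmic factor in the number of agents. Reconnection can be guaranteed long after every individual guaranteed communication region has become empty, and the threshold (4) says how long.

The logarithmic gap remains open, as does the full trade-off under bounded inputs. The protocol is an existence result: its tables come from the probabilistic method, its constants are not optimized, and it does not address collision avoidance.

## Appendix A: Proof of Theorem 1

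We construct drifts that violate (7) for all pairs and all $m\ge S$. Decreasing $S$ only adds requirements, so we may round $S$ down to a power of two. This changes $\Phi$ by a bounded factor. Since $N\ge2$, a small $c$ in (8) makes $\Phi$ as large as needed, and by (6) also $S$.

### 1) Scales and layers

Put

$$\ell=\lceil\log_2\Phi\rceil,\qquad\epsilon=\frac1{100\ell},\qquad\eta=\frac{\epsilon}{3\ell}.$$

Let $\lambda$ be a power of two in $[C_1\ell^{4n+4},2C_1\ell^{4n+4})$, where $C_1$ is fixed in Lemma 4. Set $s_0=1$ and $s_\nu=\lambda^\nu2^{\lceil\log_2s_*\rceil}$ for $\nu\ge1$. Let $L$ be the largest index with $s_L\le S$. By (6), $1\le L\le\ell$.

Write $S_e=2^eS$ and call $[S_e,2S_e)$ *epoch* $e$. For now we consider only the epochs $0\le e<\bar e$, where $\bar e$ is finite. Partition these epochs into intervals of length $s_\nu$, called *$\nu$-blocks*, for each $0\le\nu\le L$. The partitions are nested.

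Fix a $C^2$ function $\chi$ that equals 1 on $[0,1]$ and vanishes outside $(-\frac12,\frac32)$. A *bump* on $J=[t_0,t_0+s)$ is

$$\varphi_J(t)=\kappa s^2\,\chi\Big(\frac{t-t_0}s\Big)\Big(\xi+\frac{t-t_0}s\zeta\Big),\qquad\xi,\zeta\in[-1,1]^n.\tag{11}$$

Choose $\kappa=\kappa(n)>0$ so that $\|\varphi_J\|\le s^2/6$, $\|\dot\varphi_J\|\le s/6$ and $\|\ddot\varphi_J\|\le1/6$. On $J$, the bump is affine with slope $\kappa s\zeta$.

Each drift is a sum of layers $0,\dots,L$:

- Layer $L$ is a sum of bumps, one on each epoch.
- Layer $\nu<L$ is $1/\ell$ times a sum of bumps, one on each $(\nu+1)$-block.

At most three bumps of a layer are nonzero at any time. The total acceleration is thus at most $\frac12+\frac{L}{2\ell}\le1$, and the sum vanishes on $[0,S/2]$. It is therefore a drift.

Write $y_i^\nu$ for the sum of layers $\nu,\dots,L$ of agent $i$, so that $y_i=y_i^0$. A layer or drift is *uniform* if all its coefficients are independent and uniformly distributed.

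### 2) Hits and heavy blocks

Set $A_0=r$ and $B_0=5r$. For $\nu\ge1$, set $A_\nu=s_\nu^2$ and $B_\nu=5r+s_\nu$. Put

$$\Omega_\nu=(A_\nu B_\nu)^n,\qquad\theta_\nu=\lambda^{-\nu/2}\,\Omega_\nu/\Omega_0.$$

For $j<i$, an integer $m$ is a *$\nu$-hit* of $(i,j)$ if

$$\|y_i^\nu(m)-y_j(m)-\alpha_{ij}(m)\|\le A_\nu,\qquad\|\dot y_i^\nu(m)-\dot y_j(m)-\beta_{ij}(m)\|\le B_\nu.$$

A $\nu$-block is *heavy* for $(i,j)$ if it contains at least $\theta_\nu$ such hits. A 0-hit is exactly (7), and $\theta_0=1$. Our goal is therefore to have no heavy 0-block.

For $\nu<L$, layer $\nu$ has norm at most $s_{\nu+1}^2/2$ and derivative at most $s_{\nu+1}/2$. Using $r\le s_*^2$, it follows that every $\nu$-hit is a $(\nu+1)$-hit.

**Lemma 4 (One Layer).** Let $\nu<L$, and fix $y_j$ and $y_i^{\nu+1}$. Let $J$ be a $(\nu+1)$-block that is not heavy for $(i,j)$. If layer $\nu$ of agent $i$ is uniform, then $J$ contains a $\nu$-block heavy for $(i,j)$ with probability at most $\eta$.

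*Proof.* Write $s=s_{\nu+1}$ and condition on all bumps except the one on $J$. For a given $m\in J$, the velocity condition restricts $\zeta$. Given $\zeta$, the position condition restricts $\xi$. Hence $m$ is a $\nu$-hit with probability at most

$$C\ell^{2n}(A_\nu/s^2)^n\min\{1,B_\nu/s\}^n\le C\ell^{2n}\,\Omega_\nu/\Omega_{\nu+1},$$

where we used $B_{\nu+1}\le2\max\{B_\nu,s\}$.

Only the fewer than $\theta_{\nu+1}$ existing $(\nu+1)$-hits can become $\nu$-hits. By Markov's inequality, the probability in question is at most

$$C\ell^{2n}\frac{\Omega_\nu\,\theta_{\nu+1}}{\Omega_{\nu+1}\,\theta_\nu}=C\ell^{2n}\lambda^{-1/2}.$$

This is at most $\eta$ for large $C_1$. ∎

Call a random drift *spread* if, for any two times, the joint law of its values and derivatives at those times is at most twice the corresponding law for a uniform drift. Put

$$V_e=\min\{S_e,r\},\qquad q_e=r^nV_e^n/S_e^{3n}.$$

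By (5) and $V_e\le2^eV$, we have $s_*q_e\le4^{-e}/\Phi$.

**Lemma 5 (Heavy Blocks Are Rare).** Suppose that $y_i^\nu$ is fixed and $y_j$ is spread. A given $\nu$-block in epoch $e$ is heavy for $(i,j)$ with probability at most $Cq_e$ if $\nu=0$, and at most $Cs_*q_e$ if $\nu\ge1$. The latter bound also holds if $\nu=L$, $y_j$ is fixed, and $y_i^L$ is uniform.

*Proof.* Put $\tilde B=\min\{S_e,B_\nu\}$. We claim that integers $m,m'$ in the block are both $\nu$-hits with probability at most

$$C\Big(\frac{A_\nu}{S_e^2}\Big)^n\Big(\frac{\min\{\tilde B,\ A_\nu/|m-m'|\}}{S_e}\Big)^n,\tag{12}$$

where the minimum is $\tilde B$ when $m=m'$.

At the cost of a factor 2, we may take the random drift to be uniform. Condition on everything except its bump on epoch $e$. The slope $\kappa S_e\zeta$ must lie in a fixed ball of radius $B_\nu$. Subtracting the two position conditions shows that it must also lie in a fixed ball of radius $2A_\nu/|m-m'|$. Given $\zeta$, the vector $\kappa S_e^2\xi$ must lie in a ball of radius $A_\nu$. This proves (12). Taking $m=m'$ settles the case $\nu=0$.

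Now let $\nu\ge1$, and let $H$ be the number of hits in the block. Since $n\ge2$ and $\tilde B\le6A_\nu$,

$$\sum_{m'}\min\{\tilde B,A_\nu/|m-m'|\}^n\le CA_\nu\tilde B^{n-1}.$$

Thus $\mathbb EH^2\le Cs_\nu A_\nu^{n+1}\tilde B^{n-1}/S_e^{3n}$. We also have $\tilde B/B_\nu\le V_e/r$, $B_\nu\ge r$ and $r^n/V_e\le s_*^{2n-2}$. These give

$$\Pr(H\ge\theta_\nu)\le\frac{\mathbb EH^2}{\theta_\nu^2}\le C\lambda^\nu s_\nu^{3-2n}\frac{r^n}{V_e}q_e\le C\lambda^\nu\Big(\frac{s_*}{s_\nu}\Big)^{2n-3}s_*q_e\le Cs_*q_e.\qquad∎$$

A 1-block contains at most $2\lambda s_*$ blocks of level 0. For $\nu\ge1$, a $(\nu+1)$-block contains $\lambda$ blocks of level $\nu$. So, for fixed $y_i^\nu$ and spread $y_j$, a given $(\nu+1)$-block in epoch $e$ contains a heavy $\nu$-block with probability at most

$$\gamma_e=C\lambda4^{-e}/\Phi.\tag{13}$$

### 3) Sampling the drifts

We use the following form of the Lovász local lemma.

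**Lemma 6 ([12, Theorems 1.1 and 2.1]).** Let $0<x<1$, and consider finitely many bad events determined by independent variables. Suppose that each has probability at most $x(1-x)^d$ and shares variables with at most $d$ others. Then, with positive probability, none occurs. Conditioning on this multiplies the probability of any event that shares variables with at most $d'$ bad events by at most $(1-x)^{-d'}$.

Choose $y_1,\dots,y_N$ in order. For agent $i$, choose the layers from $L$ down to 0 as follows.

*Layer $L$.* Draw it uniformly, conditioned on no $L$-block being heavy for any $(i,j)$ with $j<i$. Epoch $e$ has at most $2^e\lambda$ such blocks. By Lemma 5 and (8), the excluded event has probability at most $CN\lambda/\Phi\le\epsilon$.

*Layer $\nu<L$.* For a $(\nu+1)$-block $J$, let $\mathcal B_J$ be the event that $J$ contains a $\nu$-block heavy for some $(i,j)$ with $j<i$. Given the earlier choices, this event depends only on the bumps on $J$ and its two neighbors.

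- If every $\mathcal B_J$ has probability at most $\epsilon$ for a uniform layer, draw the layer conditioned on none occurring. Lemma 6 applies with $x=2\epsilon$ and $d=4$.
- Otherwise, declare a *failure* and draw the layer uniformly.

If no failure occurs, there are no 0-hits.

The procedure has a domination property, whether or not failures occur. Consider a nonnegative function of agent $i$'s coefficients that involves, in each layer $\nu<L$, only the bumps on two given blocks and their neighbors. These bumps affect at most ten bad events per layer. Integrate out the layers in the order $0,\dots,L$ and apply Lemma 6 to level sets of the function. Given the earlier agents, its expectation is at most

$$(1-\epsilon)^{-1}(1-2\epsilon)^{-10L}<2\tag{14}$$

times its expectation under the uniform law.

In particular, each $y_i$ is spread given the earlier agents. Likewise, the conditional law of $y_i^{\nu+1}$ on a $(\nu+1)$-block is at most twice its uniform law.

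### 4) Failure is unlikely

Fix $i$, $\nu<L$, and a $(\nu+1)$-block $J$ in epoch $e$. For $j<i$, define $Z_j=0$ if $J$ is heavy for $(i,j)$. Otherwise, let $Z_j$ be the probability, over a uniform layer $\nu$, that $J$ contains a $\nu$-block heavy for $(i,j)$. Then $Z_j$ is a function of $y_j$ and of $y_i^{\nu+1}$ on $J$. Lemma 4 gives $0\le Z_j\le\eta$.

If the first failure is caused by $(i,\nu,J)$, then $J$ is not heavy for any $(i,j)$. Hence $\sum_jZ_j>\epsilon$.

By (14), at the cost of a factor 2 in the probability of this inequality, we may replace $y_i^{\nu+1}$ by a uniform copy independent of the earlier agents. Fix that copy. By (13) and Fubini's theorem, the mean of $Z_j$ given the agents before $j$ is at most $\gamma_e$. Convexity and successive conditioning give, for $t\ge0$,

$$\mathbb E\exp\Big(t\sum_jZ_j/\eta\Big)\le\exp\big((\exp t-1)N\gamma_e/\eta\big).$$

For small $c$, condition (8) gives $3N\gamma_e/\epsilon\le4^{-e}/2$. Taking $t=\ln(\epsilon/(N\gamma_e))$, we obtain

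$$\Pr\Big(\sum_jZ_j>\epsilon\Big)\le(3N\gamma_e/\epsilon)^{3\ell}\le4^{-e}\Phi^{-3}.$$

There are at most $\Phi$ agents. By (6), epoch $e$ contains at most $2^eS/s_*\le2^e\Phi$ blocks of positive level. Restoring the factor 2 and summing, the probability of any failure is at most $4/\Phi$.

### 5) Passing to an infinite horizon

Given $y_1$, the drift $y_2$ is spread. Using its bump on epoch $e$, we get

$$\Pr\big(\|(d_1+y_1-d_2-y_2)(S_e)\|<S_e\big)\le CS_e^{-n}.$$

These probabilities and $4/\Phi$ sum to less than 1. By Lemma 1, for every $\bar e$ some admissible noise has both of the following properties under the silent inputs:

- No pair satisfies (3) in any slot $S\le m<S_{\bar e}$.
- Agents 1 and 2 are at distance at least $S_e$ at time $S_e$, for every $e<\bar e$.

Since (3) uses strict inequalities, these properties define closed subsets of the space of admissible noise sequences. That space is compact in the product topology. The subsets are nonempty and decrease with $\bar e$, so they have a common point.

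Under that noise, induction on the slots shows that the protocol decodes nothing and always applies its silent inputs. The distance between agents 1 and 2 is unbounded. ∎

## Appendix B: Proof of Proposition 1

We may assume $r\le S^2$. Put $\omega=1+U/a$ and $S_e=2^eS$. Give agents $1,\dots,N-1$ zero noise. Give agent $N$ the drift $y$ formed by independent uniform bumps (11) on all intervals $[S_e,2S_e)$, $e\ge0$. The noise in the proof of Lemma 1 realizes this drift.

Until agent $N$ first exchanges a packet, all inputs agree with those of an execution in which $N$ neither hears nor is heard. Those inputs do not depend on $y$. In that execution, let $f_j(t)$ be the position of $j$ minus the noise-free position of $N$, interpolated linearly between steps.

By the assumptions, $y-f_j$ is $C\omega S_e$-Lipschitz on $[S_e,2S_e]$. An exchange with $j$ in this interval therefore forces $\|y-f_j\|\le2r$ at one of at most $C\omega S_e^2/r$ fixed times. Each such event has probability at most $C(r/S_e^2)^n$.

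Summing over $j$ and $e$, agent $N$ ever exchanges a packet with probability at most $CN\omega(r/S^2)^{n-1}$. Moreover, $\Pr(\|(y-f_1)(S_e)\|<S_e)\le CS_e^{-n}$, so $y-f_1$ is almost surely unbounded by the Borel–Cantelli lemma. Survival thus requires $CN\omega(r/S^2)^{n-1}\ge1$. ∎

## Appendix C: Proof of Theorem 2

We use the units of Lemma 2. It suffices to unite all agents within $CS$ rounds. The single team then repeats rounds with the offsets $(\Delta_i,0)$, converted to these units. All relative states stay bounded, and the pattern appears in step 3 of each round with a constant normalized error.

The agents can always wait longer, so we may increase $S$ by a constant factor.

### 1) Small thresholds

Suppose that $\Phi\le c_0$ for a small constant $c_0$. Replace $S$ by $\max\{S,18^n\}$. By (4), and for large $r_0$, we have $\hat r\ge54S^{2-1/n}$.

Take $\hat V=2S$ and $g=\lceil2S^2/\hat r\rceil$. Then $9g\le S^{1/n}$, so (9) holds. In round $S$, any two homes differ by at most $2S^2$ in position and $2S$ in velocity. One scan, with agent 1 as the only host and all base offsets zero, absorbs everyone by (10).

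If $\Phi>c_0$, we increase $S$ by a constant factor so that $\Phi\ge\Phi_0$, a large constant. The constant $C_2$ below is chosen first, and $\Phi_0$ and $r_0$ afterwards.

### 2) Parameters and itineraries

Put $\hat V=\min\{S,\hat r/(27\cdot9^{n-1})\}$. Let $g\ge1$ be the largest integer satisfying the second inequality of (9). Set $\rho=g\hat r$, $D=(9g)^n$ and $s=\lfloor\sqrt\rho/4\rfloor$. Then

$$\hat V\asymp V,\qquad\rho\asymp s_*^2,\qquad s\asymp s_*,\qquad D/s\asymp s/\hat V\asymp s_*/V.$$

Since $V/s_*\ge\min\{\sqrt r,\Phi^{1/(2n-1)}\}$, the ratios $D/s$ and $s/\hat V$ can be made as small as needed. In particular, (9) holds.

Use *lattice units* of $\rho/4$ for position and $\hat V/4$ for velocity. In these units, (10) says that the difference has maximum norm at most 4.

Up to round $2S$, every home has position at most $3S^2$ and velocity at most $2S$, in the units of Lemma 2. All points of $\mathbb Z^{2n}$ within one lattice unit of such states lie in a box $\mathcal Z$ whose side cardinalities are powers of two and whose size is

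$$Z\asymp(S^2/\rho)^n(S/\hat V)^n.$$

By (5),

$$K:=ZD/s\asymp\Phi.$$

Put $\ell=\lceil\log_2\Phi\rceil$. A *stage* consists of $\Lambda=\lceil\ell s/D\rceil$ consecutive scans and lasts at most $2\ell s$ rounds.

**Lemma 7 (Itineraries).** For each stage within rounds $[S,2S]$, there is a set $\mathcal I\subseteq\mathcal Z^\Lambda$ with $|\mathcal I|\le\exp(C\ell)$ and the following property. Every home is within one lattice unit of some sequence in $\mathcal I$ at the starts of all $\Lambda$ scans. We call that sequence its *itinerary*.

*Proof.* At the start of the stage and every $s$ rounds afterwards, round the home to $s^2\mathbb Z^n\times s\mathbb Z^n$. By (6), the first rounded value has at most $C(S/s)^{3n}\le C\Phi^2$ possibilities.

Coasting from a rounded value for up to $s$ rounds predicts the home within $2s^2\le\rho/8$ in position and $3s/2\le\hat V/8$ in velocity. Hence each of the at most $2\ell$ later rounded values has at most $C$ possibilities, given its predecessor. The predictions are accurate to half a lattice unit, and rounding them to the lattice gives the itinerary. ∎

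### 3) Merging stages

Initially, the first $N_0=\lceil33C_2K\rceil$ agents are *active* and the rest are *dormant*. We have $N_0\le N$ by hypothesis, and $N_0\le\Phi^2$ for large $\Phi_0$. Dormant teams take no role until the last stage.

Let $j_*$ be the least integer with $4^{j_*}\ge C_2K$. For $0\le j\le j_*$, put

$$b_j=\lceil C_2K/4^j\rceil,\qquad Z_j=Z/4^j.$$

Then $b_{j_*}=1$. Provided that $D/s\le1/(8C_2)$,

$$b_j\le4C_2K/4^j\le Z_j/2.\tag{15}$$

At the start of stage $j$, every active team with fewer than $2^j$ members becomes dormant. Each remaining active team uses its $2^j$ members of least index throughout the stage. Agents absorbed during the stage receive no offsets until the next one.

Tile $\mathcal Z$ by $Z_j$ translates of a box $Q$ with $4^j$ points, power-of-two side cardinalities, and opposite corners $0$ and $\bar q$. A point of $Q$ is described by $2j$ binary digits. Splitting these digits into two equal groups gives $Q=G+H$ with $|G|=|H|=2^j$.

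A table assigns to each leader index and each scan a role and a shift $\sigma\in\mathcal Z-\mathcal Z$. In lattice units, the base offsets are

$$\{\sigma-2f:f\in G\}\ \text{ for a guest},\qquad\{\sigma+2f-\bar q:f\in H\}\ \text{ for a host}.$$

Say that a guest and a host *coincide* in a scan if their itinerary points, plus their respective shifts, lie in the same tile. Any difference of two points in one tile is within distance 1 of $2Q-\bar q$. Including the two itinerary errors, some pair of base offsets then gives a difference of at most 3 lattice units in (10). So a coincidence forces the guest to be absorbed.

**Lemma 8 (Merging Table).** For large $C_2$, there is a table for stage $j$ such that any $2b_j$ distinct leaders among the first $N_0$ agents, with any itineraries, have a coincidence in some scan.

*Proof.* Choose all roles and shifts independently and uniformly. Fix $2b$ leaders, where $b=b_j$, and fix their itineraries. In one scan, each shifted point falls in any given tile with the same probability $p$, where $4^{-n}/Z_j\le p\le1/Z_j$.

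Expose the first $b$ leaders one at a time, and let $Y$ count the tiles occupied by hosts among them. By (15), each leader increases $Y$ with conditional probability at least $4^{-n-1}$.

Each of the other $b$ leaders is independently a guest in an occupied tile with probability $pY/2$. Put $t=pb/2\le1$. The probability of no coincidence in this scan is at most

$$\mathbb E\exp(-tY)\le\big(1-4^{-n-1}t/2\big)^b\le\exp(-cb^2/Z_j).$$

The scans are independent and $b\Lambda/Z_j\ge C_2\ell$. The probability of no coincidence in the whole stage is therefore at most $\exp(-cC_2b\ell)$.

There are at most $(N_0|\mathcal I|)^{2b}\le\exp(Cb\ell)$ choices of leaders and itineraries, with $C$ independent of $C_2$. A union bound proves the lemma. ∎

Fix such tables. A team that is not absorbed in stage $j$ keeps its leader and performs every scan. No two such teams can coincide, so fewer than $2b_j$ active teams remain after stage $j$.

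By (15), the total number of agents that pass from active to dormant is at most

$$\sum_{j<j_*}2b_j\,2^{j+1}\le16C_2K\sum_{j\ge0}2^{-j}=32C_2K.$$

After stage $j_*$, exactly one active team therefore remains, and it has at least $C_2K$ members.

### 4) Collecting the remaining teams

In one further stage, the active team is the only host. Every dormant team is a guest whose leader uses base offset zero. In each scan, $\lceil C_2K\rceil$ host members take base offsets in $\mathcal Z-\mathcal Z$ from a table indexed by their ranks.

By (10), a guest is absorbed whenever one of these offsets equals its itinerary point minus the host's itinerary point. Choose the table entries independently and uniformly. For a fixed pair of itineraries, all entries miss with probability at most

$$\exp(-4^{-n}C_2K\Lambda/Z)\le\exp(-4^{-n}C_2\ell).$$

For large $C_2$, this is less than $|\mathcal I|^{-2}$. Some table therefore works for every pair of itineraries, and all guests are absorbed.

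The stages together last at most $2(j_*+2)\ell s\le C\ell^2s_*$ rounds. By (6), this is at most $S$ for large $\Phi_0$. Thus all stages lie within $[S,2S]$, as Lemma 7 requires. The tables are fixed in advance, so the protocol is deterministic and succeeds for every admissible noise. ∎
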